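\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ScaleCB}{\textsc{ScaleCB}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Update}{\textsc{Update}}

\title{Efficient Contextual Bandits in Adversarial Worlds:\\
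Online Regression Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known reductions from contextual bandits to supervised learning need stochastic contexts or a correct model of the losses to reach $\sqrt{T}$ regret. Both assumptions are doubtful in a changing environment. We determine what is needed when neither holds. For every policy class, $\sqrt{T}$ regret against an adaptive adversary is equivalent, under polynomial-time black-box reductions, to online least-squares regression with logarithmic regret on the scaled indicator functions of the policies.

In one direction, a regression oracle with regret $D$ gives a $K$-action bandit algorithm with regret $\otil(\sqrt{KLD})$ on every interval of length at most $L$, with no realizability assumption. This matches the inefficient algorithm Exp4.S in interval, switching and dynamic regret. In the other direction, any bandit algorithm with regret $\sqrt{DT}$ gives a regression oracle with regret $\order(D\ln T)$. As a consequence, any $M$ bandit algorithms with $\sqrt{T}$ regret can be combined at a cost logarithmic in $M$, and made to track a changing environment with no loss in the exponent.

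Classification cannot replace regression. Given both an exact argmax oracle and an optimal online classifier, every efficient algorithm has regret $\Omega(T^{2/3})$ against adaptive adversaries, which is tight, and $\Omega(T^{3/5})$ against oblivious ones.
\end{abstract}

\section{Introduction}

The statistical side of contextual bandits is well understood, even for adversarial data. With $K$ actions, $N$ policies and $T$ rounds, Exp4 has regret $\order(\sqrt{KT\ln N})$ \citep{Auer02}. Its variant Exp4.S has a similar bound on every time interval, so it can follow an environment whose best policy changes \citep{Luo18}. Both algorithms store one weight per policy. The central computational question of the area is whether calls to a supervised learner can replace this enumeration.

The known answers with $\sqrt{T}$ regret restrict the environment. With an offline optimization oracle, the contexts must be i.i.d., or nearly so over long stretches \citep{Agarwal14,Luo18,Chen19,Banihashem26}, and some such restriction is unavoidable \citep{HazanKoren16}. With an online regression oracle the contexts may be arbitrary, but the model must contain the true mean losses \citep{FosterRakhlin20}. Without either assumption, uniform exploration on top of a full-information learner gives only $T^{2/3}$.

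Non-stationarity raises a second difficulty. With full information, any learner can be made to track changes by aggregating copies started at different times \citep{HazanSeshadhri07}. \citet{Luo18} tried this with bandit feedback, using the \textsc{Corral} master of \citet{Agarwal17}, and the rate deteriorated. The copies compete for feedback, and the master pays polynomially in their number.

We address both questions with one equivalence. To each policy $\pi$ and gap $\epsilon$, associate the function $(x,a)\mapsto\frac12+\epsilon\one\{\pi(x)=a\}$. Our first result is that an online regression oracle for these functions is \emph{sufficient}. Our algorithm, \ScaleCB, uses such an oracle to match Exp4.S on arbitrary contexts and losses. It also has a small-loss bound. The functions need not resemble the actual losses, because the oracle is trained on synthetic labels.

Our second result is that this oracle is \emph{necessary}. Any bandit algorithm with worst-case $\sqrt{T}$ regret against adaptive adversaries can be turned into such an oracle, with logarithmic regret. No stability or second-order property of the algorithm is assumed.

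Together, the two reductions let us convert bandit algorithms into regression learners, aggregate those, and convert back. This gives the general conversion that \citet{Luo18} sought, for all base algorithms with $\sqrt{T}$ regret against adaptive adversaries. For the same algorithms it gives a master whose regret is logarithmic in their number, which \citet{Agarwal17} asked for. The round trip costs a factor $\sqrt{K}$ and logarithms. Table~\ref{tab:results} lists the resulting rates.

Finally, we show that regression is strictly stronger than the classification primitives used in this literature. Even an exact argmax oracle and an optimal online classifier together cannot give $\sqrt{T}$ regret, including in the oblivious model of \citet{Luo18}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Tuned regret bounds, omitting $K$, the complexity of the policy class and logarithms. The first three rows are from \citet{Luo18}. Section~\ref{sec:setup} defines $S$ and $\Delta$. In the second row, $S$ counts i.i.d.\ periods and $\bar\Delta\ge\Delta$ measures drift in total variation.}
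\label{tab:results}
\begin{tabular}{|l|l|l|c|c|c|}
\hline
Algorithm & Access to policies & Assumption & Interval & Switching & Dynamic\\
\hline
Exp4.S & enumeration & none & $\sqrt{|\calI|}$ & $\sqrt{ST}$ & $\Delta^{\frac13}T^{\frac23}$\\
\textsc{Ada-ILTCB} & argmax oracle & near-i.i.d.\ on $\calI$ & $\sqrt{|\calI|}$ & $\sqrt{ST}$ & $\bar\Delta^{\frac13}T^{\frac23}$\\
Corral BISTRO+ & argmax oracle & transductive & $T^{\frac14}\sqrt{|\calI|}$ & $\sqrt{S}T^{\frac34}$ & $\Delta^{\frac13}T^{\frac56}$\\
\hline
Theorem~\ref{thm:forward} & regression oracle & none & $\sqrt{|\calI|}$ & $\sqrt{ST}$ & $\Delta^{\frac13}T^{\frac23}$\\
Corollary~\ref{cor:corral} & any $\sqrt{T}$ algorithm & none & $\sqrt{|\calI|}$ & $\sqrt{ST}$ & $\Delta^{\frac13}T^{\frac23}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest algorithm is SquareCB \citep{FosterRakhlin20}, whose type of oracle we use. Both it and its small-loss version \citep{FosterKrishnamurthy21} assume realizability. Without realizability, \citet{AllenZhu18} obtained the optimal small-loss rate by enumerating policies, and \citet{Lykouris18} gave a black-box reduction to full information with exponent $2/3$. For i.i.d.\ contexts and adversarial losses, an offline oracle is now known to give $\sqrt{T}$ regret with full information \citep{Buzaglo26}. The same holds with bandit feedback if the losses are oblivious and contexts can be sampled \citep{Banihashem26}. \citet{Luo22} combined many bandit algorithms at logarithmic cost, under conditions on how those algorithms work. \citet{Rohatgi25} studied necessary and sufficient oracles in reinforcement learning. An early link between one-sided feedback and asymmetric full-information guarantees appears in noise-free apple tasting \citep{Helmbold00}. To our knowledge, neither direction of our equivalence was known.

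Our bounds for non-stationary environments are tuned. Optimal adaptation to an unknown $S$ is impossible against adaptive adversaries \citep{Marinov21}, although it is possible in oblivious settings \citep{Chen19,Zhang26}.

\section{Preliminaries}\label{sec:setup}

Let $\mathcal{X}$ be a context space, let $K,T\ge2$, and let $\Pi$ be a class of policies $\pi:\mathcal{X}\to[K]$. In round $t$ the environment picks a context $x_t$ and a loss vector $\ell_t\in[0,1]^K$. The learner sees $x_t$, chooses $a_t$ using fresh randomness, and observes $\ell_t(a_t)$. An \emph{adaptive} environment may be randomized and may depend on everything in earlier rounds, including the learner's coin flips. An \emph{oblivious} one draws the whole sequence in advance. Environments are adaptive unless stated otherwise.

For a fixed time interval $\calI$ and a fixed policy $\pi$, the \emph{interval regret} is
\[
\Reg_\calI(\pi)=\E\Big[\sum_{t\in\calI}\ell_t(a_t)-\ell_t(\pi(x_t))\Big].
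\]
\emph{Switching regret} is the expected regret against a fixed policy sequence with at most $S$ constant segments. For \emph{dynamic regret} we follow \citet{Luo18}. The pairs $(x_t,\ell_t)$ are independent, $\mu_t(\pi)=\E[\ell_t(\pi(x_t))]$, and the comparator in round $t$ minimizes $\mu_t$ over $\Pi$. The variation is $\Delta=\sum_{t=2}^T\sup_{\pi\in\Pi}|\mu_t(\pi)-\mu_{t-1}(\pi)|$.

We compare the following two objects. Throughout, $D\ge1$.

\begin{definition}\label{def:bandit}
A \emph{$D$-bandit algorithm} for $\Pi$ takes a horizon $T$ and guarantees $\Reg_{[1,T]}(\pi)\le\sqrt{DT}$ for every $\pi\in\Pi$ and every adaptive environment.
\end{definition}

\begin{definition}\label{def:reg}
A \emph{regression learner} takes a horizon $n$ and a gap $\epsilon\in(0,\frac14]$. In each of $n$ rounds it receives $x_t$ and outputs $\hy_t\in[0,1]^K$. An adversary, who has seen everything so far, then either passes or reveals an action $b_t$ and a label $y_t\in[0,1]$. The regret to $\pi$ in round $t$ is zero after a pass, and otherwise equals
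\[
\big(\hy_t(b_t)-y_t\big)^2-\big(\tfrac12+\epsilon\one\{\pi(x_t)=b_t\}-y_t\big)^2 .
\]
The learner is a \emph{$D$-regression oracle} for $\Pi$ if its expected total regret is at most $D$ for every $\pi\in\Pi$ and every adversary.
\end{definition}

Exp4 is an $\order(K\ln|\Pi|)$-bandit algorithm, and exponentially weighted averaging is a $2\ln|\Pi|$-regression oracle. Definition~\ref{def:reg} is the assumption of \citet{FosterRakhlin20} for one particular function class, required only in expectation. An ordinary regression algorithm simply ignores passed rounds. If $D$ grows with the horizon or with $1/\epsilon$, we take a value that is valid for all calls made by the reduction. Reductions may copy the state of the algorithm they call. We write $\clip$ for projection onto $[0,1]$.

Sections~\ref{sec:forward} and~\ref{sec:converse} give the two reductions. Section~\ref{sec:implications} derives their implications, and Section~\ref{sec:lower} gives the lower bound. All proofs are in the appendices.

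\section{Interval Regret}\label{sec:forward}

In regression, tracking and aggregation are cheap. The following lemma is essentially due to \citet{HazanSeshadhri07}.

\begin{lemma}\label{lem:agg}
Given $D$-regression oracles for $\Pi_1,\dots,\Pi_M$, there is a regression learner whose expected regret to any $\pi\in\bigcup_i\Pi_i$, on any fixed interval, is at most $D+2\ln(Mn)$. It runs $n$ copies of each oracle.
\end{lemma}

We need to carry this guarantee over to bandit feedback. Rescale a prediction to a number $u\in[0,1]$, read as the probability that the comparator plays the action. A label above or below the current prediction pushes $u$ up or down, and the gap $\epsilon$ acts as a learning rate. This use of quadratic losses follows \citet{vanErven16}.

The difficulty is that an action played with probability $2^{-j}$ needs importance weight $2^j$, while the oracle treats all examples alike. We therefore keep one learner for each scale $j$, with gap proportional to $2^j$. The learners may disagree arbitrarily. For each action we need a probability that is predicted, on average, by the learners responsible for that probability. A crossing argument familiar from calibration \citep{Foster99} provides one.

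\begin{lemma}\label{lem:scale}
Let $\gamma=2^{-J}$ and $u_0,\dots,u_{J-1}\in[0,1]$. In $\order(J)$ time one can find $v\in[\gamma,1]$ and a distribution $w$ on $\{0,\dots,J-1\}$ such that
\begin{enumerate}
\item[(i)] $v\le2^{-j}\le2v$ whenever $w(j)>0$;
\item[(ii)] $\sum_jw(j)u_j\le v$, with equality if $v>\gamma$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{\ScaleCB}\label{alg:scale}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma=2^{-J}\le\frac1{8K}$
\State \textbf{Initialize:} learners $\calR_0,\dots,\calR_{J-1}$ from Lemma~\ref{lem:agg}, with horizon $T$ and gaps $\epsilon_j=2^j\gamma/8$
\For{$t=1,\dots,T$}
\State Give $x_t$ to each $\calR_j$, receive $\hy_j$, and set $u_j(a)=\clip\big((\hy_j(a)-\frac12)/\epsilon_j\big)$
\State For each $a$, apply Lemma~\ref{lem:scale} to $u_0(a),\dots,u_{J-1}(a)$ to get $v(a)$ and $w(\cdot|a)$
\State Set $Z^\pm=\sum_a(v(a)\pm\gamma)$ and $q^\pm(a)=(v(a)\pm\gamma)/Z^\pm$
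\If{$Z^-<\frac14$} play any action, draw $b\sim q^+$, and call $\Update(b,+1)$
\ElsIf{$Z^->2$} play $a_t\sim q^-$ and call $\Update(a_t,-1)$
\Else
\State Play $a_t\sim q^-$, observe $\ell_t(a_t)$, and draw $b\sim q^+$ independently
\State With probability $\ell_t(a_t)Z^-/2$, call $\Update(a_t,-1)$ or $\Update(b,+1)$ by a fair coin
\EndIf
\State Send a pass to every $\calR_j$ that received no label
\EndFor
\Statex
\Statex \textbf{Procedure} $\Update(b,\xi)$
\State Select scale $j$ with probability $2^{-j}w(j|b)/(2v(b))$; with the remaining probability, return
\State Set $c=\frac12+\epsilon_ju_j(b)$ and $g=\xi-2\epsilon_j$
\If{$g\cdot(\hy_j(b)-c)\le0$} give $\calR_j$ the action $b$ and the label $c+g/4$
\EndIf
\end{algorithmic}
\end{algorithm}

\ScaleCB{} (Algorithm~\ref{alg:scale}) subtracts $\gamma$ from these probabilities, normalizes, and samples an action. After a loss, it pushes the played action down or a random action up. Truncating small probabilities to obtain small-loss bounds goes back to \citet{Allenberg06}; see also \citet{AllenZhu18}. The first two branches of the algorithm correct predictions whose total is far from one.

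\begin{theorem}\label{thm:forward}
Given $D$-regression oracles for $\Pi_1,\dots,\Pi_M$, \ScaleCB{} guarantees, for every adaptive environment, every interval $\calI$ and every $\pi\in\bigcup_i\Pi_i$,
\[
\Reg_\calI(\pi)\le8K\gamma\;\E\Big[\sum_{t\in\calI}\ell_t(\pi(x_t))\Big]+\frac{256\,(D+2\ln(MT))\log_2(1/\gamma)}{\gamma}.
\]
\end{theorem}

To tune the bound, let $\bar D=(D+\ln(MT))\ln(KT)$ and fix $L\in[1,T]$. Take $\gamma$ to be the largest power of $\frac12$ not exceeding $\min\{\frac1{8K},\sqrt{\bar D/(KL)}\}$. Then
\begin{equation}\label{eq:tuned}
\Reg_\calI(\pi)=\order\big(\sqrt{KL\bar D}+K\bar D\big)
\end{equation}
whenever $\pi$ has expected loss at most $L$ on $\calI$. This includes all intervals with $|\calI|\le L$. For those intervals the second term can be dropped, since the regret is also at most $L$.

\paragraph{Oracle-Efficiency.}
Apart from the regression learners, a round takes $\order(KJ)$ time and produces at most one label. If $M=1$ and only $\calI=[1,T]$ matters, Lemma~\ref{lem:agg} is unnecessary, and $J=\order(\ln KT)$ copies of the oracle suffice.

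\section{Regression from Bandit Algorithms}\label{sec:converse}

We now show that the assumption of Theorem~\ref{thm:forward} cannot be avoided.

\begin{theorem}\label{thm:converse}
Any $D$-bandit algorithm for $\Pi$ can be converted into an $\order(D\ln2n)$-regression oracle for $\Pi$. With horizon $n$ and gap $\epsilon$, each round of the oracle simulates $\order(K^2n^3)$ rounds of the bandit algorithm, run with horizons $\order(Dn^2/\epsilon^2)$.
\end{theorem}

Passing each example to the bandit algorithm once would give only $\sqrt{n}$ regret. Instead we repeat the context until the algorithm plays the action in question. If it plays that action with probability $p$, it waits about $1/p$ rounds. It learns nothing about the label while it waits, but its guarantee covers all of these rounds. One label is thus counted $1/p$ times, which makes small probabilities accurate on their own scale. Waiting times also serve as importance weights in geometric resampling \citep{Neu13}.

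The algorithm chooses its own waiting time, whereas all examples must count equally. The procedure \Probe{} (Algorithm~\ref{alg:probe}) resolves this with a cascade of copies. Copy $j$ is allowed $2^j$ rounds. It takes responsibility for the example with probability equal to the fraction of these rounds that it uses, and otherwise hands the example down. A small charge $\theta$ for playing the action pays for the regret of the next copy.

\begin{algorithm}[t]
\caption{$\Probe(x,A,g)$, for a context $x$, a set $A\subseteq[K]$ and a gain $g\in[-1,1]$}\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\theta\in(0,1]$ and $h=\lceil\log_2n\rceil$
\State \textbf{Persistent state:} copies $\calB_0,\dots,\calB_h$ of the bandit algorithm, where $\calB_j$ has horizon $H_j=\lceil D(2^{j+3}/\theta)^2\rceil$ and restarts after every $H_j$ of its own rounds
\State Set $\ell(a)=\frac12-\frac{g-\theta}{4}\one\{a\in A\}$ for all $a\in[K]$
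\For{$j=h,h-1,\dots,0$}
\State Run $\calB_j$ on $(x,\ell)$ repeatedly, stopping after it plays in $A$ or after $2^j$ rounds
\State Let $\tau_j$ be the number of rounds used, and draw $U$ uniformly from $[2^j]$
\If{$U\le\tau_j$} \Return $\one\{\text{the $U$-th of these actions is in }A\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The expected output of \Probe{} is a prediction whose regret scales with the number of rounds on which the comparator plays in $A$. We run one cascade with $A=\{a\}$ and another with $A=[K]\setminus\{a\}$. Appendix~\ref{app:converse} combines the two into a square-loss guarantee.

\section{Implications}\label{sec:implications}

Theorems~\ref{thm:forward} and~\ref{thm:converse} give the equivalence. Up to factors of $K$ and logarithms in $D$, a class has a polynomial-time $D$-bandit algorithm if and only if it has a $D$-regression oracle running in time polynomial in the size of the problem, $n$ and $1/\epsilon$. We now state what this means for non-stationary environments.

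\paragraph{Switching and Dynamic Regret.}
The usual partition arguments apply to \eqref{eq:tuned}.

\begin{cor}\label{cor:switch}
With $\gamma$ tuned to $S$, \ScaleCB{} has switching regret $\order(\sqrt{SKT\bar D})$. With $\gamma$ tuned to $\Delta$, it has dynamic regret $\order\big((K\bar D\Delta)^{1/3}T^{2/3}+\sqrt{KT\bar D}\big)$.
\end{cor}

For $M=1$ and $D=\order(\ln N)$, these are the bounds of Exp4.S up to logarithms. Here $S$ counts only segments of the comparator, and $\Delta$ measures only changes in policy values. The context distribution may change arbitrarily.

\paragraph{Combining Bandit Algorithms.}
Composing the two reductions gives a statement that involves no oracle.

\begin{cor}\label{cor:corral}
Suppose we have $D$-bandit algorithms for $\Pi_1,\dots,\Pi_M$. There is an algorithm, running in time $\mathrm{poly}(M,K,T)$ apart from polynomially many simulated rounds of these algorithms, that satisfies \eqref{eq:tuned} and Corollary~\ref{cor:switch} for $\bigcup_i\Pi_i$ with
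\[
\bar D=\order\big((D\ln T+\ln M)\ln(KT)\big).
\]
\end{cor}

With $M=1$, a worst-case bound against fixed policies is upgraded to interval, switching, dynamic and small-loss bounds. For general $M$, the regret grows only as $\sqrt{\ln M}$. The base algorithms no longer compete for feedback, because they play only simulated rounds and every label is passed to all of them.

\section{Limits of Classification Oracles}\label{sec:lower}

An \emph{argmax oracle} takes a list of contexts with real reward vectors and returns a policy in $\Pi$ of largest total reward. An \emph{online classifier} takes a horizon $n$, a history of contexts with full loss vectors in $[0,1]^K$, and a new context. It returns a distribution over actions. For $|\Pi|\le N$, we call it \emph{optimal} if its regret to $\Pi$ is at most $6\sqrt{n\ln N}$ on every sequence of length $n$.

A \emph{$Q$-query algorithm} accesses $\Pi$ only through these two oracles. It calls them on contexts it has already seen, with queries of total length at most $Q$. It may replay and reweight examples, invent losses, read the whole table of any returned policy, and use unlimited computation.

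\begin{theorem}\label{thm:lower}
There are constants $C,c>0$ such that the following holds for $K=2$ whenever $C\ln^2T\,\ln(QT)\le\ln N\le T/C$. For every $Q$-query algorithm and each of (a) and (b), there are a class $\Pi$ of at most $N$ policies, an argmax oracle and an optimal online classifier for $\Pi$, and a policy $\pi\in\Pi$ such that:
\begin{enumerate}
\item[(a)] on some fixed sequence of contexts and losses, $\Reg_{[1,T]}(\pi)\ge c\,T^{3/5}(\ln N)^{2/5}$;
\item[(b)] in some adaptive environment, $\Reg_{[1,T]}(\pi)\ge c\,T^{2/3}(\ln N)^{1/3}$.
\end{enumerate}
\end{theorem}

For polynomial $Q$, it suffices that $\ln N$ be of order $\ln^3T$. Part (b) is tight up to constants. Exploring uniformly at rate $p$ and giving the explored rounds to the online classifier has the standard regret bound $\order(pT+\sqrt{T\ln N/p})$, which matches (b) for the best $p$.

As in \citet{HazanKoren16}, we design the argmax oracle to reveal only the past. The new difficulty is that the online classifier has low regret on every sequence, so it must sometimes predict the future. We make the good policies sparse, and let the classifier reveal a part of the class only when the query is already correlated with that part. The full argument is in Appendix~\ref{app:lower}.

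\section{Conclusions}

Online regression captures the computational cost of $\sqrt{T}$ regret in adversarial contextual bandits, and it also suffices for tracking a changing environment. Three questions remain open: 1) whether the extra factor $\sqrt{K}$ in Corollary~\ref{cor:corral} can be removed from the term involving $D$; 2) which primitive is necessary against oblivious adversaries, since Theorem~\ref{thm:converse} uses adaptivity; and 3) where in $[3/5,2/3]$ the true exponent of Theorem~\ref{thm:lower}(a) lies.

\appendix

\section{Preliminaries}

We twice use the following observation, which underlies the constraint reduction of \citet{Cutkosky20}. If $u=\clip(z)$ and $f\in[0,1]$, then
\begin{equation}\label{eq:clip}
g(z-u)>0\quad\Longrightarrow\quad g(f-u)\le0 .
\end{equation}
Indeed, either $g>0$ and $u=1$, or $g<0$ and $u=0$.

The lower bound uses Hoeffding's inequality and two further standard results.

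\begin{lemma}[\citealp{CBL06}, Theorem 2.2]\label{lem:hedge}
On $n$ rounds with losses in $[0,1]$, exponential weights over $N$ experts has regret at most $\sqrt{(n/2)\ln N}$.
\end{lemma}

\begin{lemma}[$\varepsilon$-net theorem; \citealp{Blumer89}]\label{lem:net}
Draw $n$ i.i.d.\ points from a distribution on $\mathbb{R}^T$, and let $8\le\Lambda\le n$. With probability at least $1-2(2n+1)^{T+1}2^{-\Lambda/2}$, every open halfspace containing none of the points has measure at most $\Lambda/n$.
\end{lemma}

\section{Proofs for \ScaleCB}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
For each $i\in[M]$ and $s\in[n]$, start a copy of oracle $i$ in round $s$. All $Mn$ copies have initial weight one. Predict the weighted average $\hy$ of the copies that have started. On receiving $(b,y)$, multiply the weight of each started copy, whose prediction was $\hy'$, by
\[
\exp\big(\tfrac12(\hy(b)-y)^2-\tfrac12(\hy'(b)-y)^2\big).
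\]
The map $z\mapsto e^{-(z-y)^2/2}$ is concave on $[0,1]$, so the total weight never increases. Hence every weight stays at most $Mn$. On any interval $[s,s']$, our loss therefore exceeds that of copy $(i,s)$ by at most $2\ln(Mn)$. That copy has expected regret at most $D$ on $[s,s']$, by its guarantee against the adversary that passes after round $s'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $j$ be the smallest index with $u_j\ge2^{-j-1}$. If there is none, take $v=\gamma$ and $w(J-1)=1$. If $u_j\le2^{-j}$, take $v=u_j$ and $w(j)=1$. Otherwise $j\ge1$ and $u_{j-1}<2^{-j}<u_j$. Take $v=2^{-j}$, and let $w$ be the distribution on $\{j-1,j\}$ with $\sum_iw(i)u_i=v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
The algorithm is well defined. The probabilities in \Update{} sum to at most one by Lemma~\ref{lem:scale}(i), and labels lie in $[0,1]$ because $\epsilon_j\le\frac1{16}$.

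Fix $\pi$ and $\calI$, and let $D'=D+2\ln(MT)$. In round $t$ write $f(a)=\one\{\pi(x_t)=a\}$. If $\Update(b,\xi)$ is called and selects scale $j$, set
\[
Y_t=2^j\big[\xi(f(b)-u_j(b))-4\epsilon_jf(b)\big].
\]
Otherwise set $Y_t=0$. We bound $\E\sum_{t\in\calI}Y_t$ from above and from below.

\emph{Step 1: the upper bound.}
Suppose scale $j$ is selected, and drop $j$ and $b$ from the notation. Since $g=\xi-2\epsilon$ and $(f-u)^2\le f+u$,
\begin{equation}\label{eq:lin}
g(f-u)-2\epsilon(f-u)^2\ge\xi(f-u)-4\epsilon f=2^{-j}Y_t .
\end{equation}
If the label $y=c+g/4$ is given, then $g(\hy-c)\le0$, so $(\hy-y)^2\ge g^2/16$. The regret of $\calR_j$ in this round is then at least
\[
\frac{g^2}{16}-\Big(\epsilon(f-u)-\frac g4\Big)^2=\frac\epsilon2\big[g(f-u)-2\epsilon(f-u)^2\big]\ge\frac{\gamma}{16}Y_t .
\]
If no label is given, \eqref{eq:clip} shows that the left side of \eqref{eq:lin} is at most zero. Then $Y_t\le0$, while the regret is zero. All other learners receive a pass. So in every round, $\gamma Y_t/16$ is at most the total regret of the $J$ learners in that round. By Lemma~\ref{lem:agg},
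\begin{equation}\label{eq:Yupper}
\E\sum_{t\in\calI}Y_t\le\frac{16JD'}{\gamma}.
\end{equation}

\emph{Step 2: one call to \Update.}
Condition on a call $\Update(b,\xi)$ and average over the scale. Lemma~\ref{lem:scale}(i) gives $4\epsilon_j\le\gamma/(2v(b))$ on the support of $w(\cdot|b)$. A call with $\xi=-1$ has $q^-(b)>0$, and hence $v(b)>\gamma$. Lemma~\ref{lem:scale}(ii) therefore gives $\xi\sum_jw(j|b)u_j(b)\le\xi v(b)$ for both signs. The conditional mean of $Y_t$ is
\[
\frac1{2v(b)}\sum_jw(j|b)\big[\xi(f(b)-u_j(b))-4\epsilon_jf(b)\big]\ge\frac12\varphi(b,\xi),
\]
where
\[
\varphi(b,\xi)=\xi\Big(\frac{f(b)}{v(b)}-1\Big)-\frac{\gamma f(b)}{2v(b)^2}.
\]
Let $z=\gamma/v(\pi(x_t))\in(0,1]$. Then $(1+z)(1-z/2)\ge1\ge(1-z)(1+z/2)$. For any $\lambda\in[0,1]^K$, it follows that
\begin{align}
\sum_bq^+(b)\varphi(b,+1)&=\frac{(1+z)(1-z/2)}{Z^+}-1\ge\frac1{Z^+}-1,\label{eq:plus}\\
\sum_bq^-(b)\lambda(b)\varphi(b,-1)&=\ip{q^-}{\lambda}-\lambda(\pi(x_t))\frac{(1-z)(1+z/2)}{Z^-}\ge\ip{q^-}{\lambda}-\frac{\lambda(\pi(x_t))}{Z^-}.\label{eq:minus}
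\end{align}

\emph{Step 3: one round.}
Let $\E_t$ condition on the past, on $(x_t,\ell_t)$ and on the current predictions. Write $\bar\ell_t=\E_t[\ell_t(a_t)]$. We claim that
\begin{equation}\label{eq:Ylower}
8\,\E_t[Y_t]\ge\frac{\bar\ell_t}{1+8K\gamma}-\ell_t(\pi(x_t)).
\end{equation}
The right side is at most one, and $Z^+=Z^-+2K\gamma\le Z^-+\frac14$. If $Z^-<\frac14$, then \eqref{eq:plus} gives $\E_t[Y_t]\ge\frac12$. If $Z^->2$, then \eqref{eq:minus} with $\lambda\equiv1$ gives $\E_t[Y_t]\ge\frac14$. In the remaining case, use \eqref{eq:plus} and \eqref{eq:minus} with $\lambda=\ell_t$:
\[
8\,\E_t[Y_t]\ge Z^-\Big[\bar\ell_t-\frac{\ell_t(\pi(x_t))}{Z^-}+\bar\ell_t\Big(\frac1{Z^+}-1\Big)\Big]=\frac{Z^-}{Z^+}\,\bar\ell_t-\ell_t(\pi(x_t)).
\]
Here $Z^+/Z^-\le1+8K\gamma$, which proves \eqref{eq:Ylower}.

Sum \eqref{eq:Ylower} over $\calI$ and apply \eqref{eq:Yupper} to get
\[
\E\sum_{t\in\calI}\ell_t(a_t)\le(1+8K\gamma)\Big(\E\sum_{t\in\calI}\ell_t(\pi(x_t))+\frac{128JD'}{\gamma}\Big).
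\]
The theorem follows because $8K\gamma\le1$.
\end{proof}

\section{Proofs for \Probe}\label{app:converse}

Fix sets $A_1,\dots,A_K\subseteq[K]$. The \emph{cascade} for these sets follows the protocol of Definition~\ref{def:reg}, with gains in $[-1,1]$ in place of labels. A \emph{dry run} of \Probe{} is a run on a disposable copy of its state, with fresh coins. Given $x_t$, the cascade sets $u_t(a)$ to the average output of $Kn^2$ dry runs of $\Probe(x_t,A_a,0)$, for each $a$. On receiving $(b_t,g_t)$, it runs $\Probe(x_t,A_{b_t},g_t)$ on its actual state, again with fresh coins.

\begin{lemma}\label{lem:cascade}
For $\pi\in\Pi$, let $f_t=\one\{\pi(x_t)\in A_{b_t}\}$. Against every adversary, summing over the rounds that are not passed,
\[
\E\sum_t\big[g_t(f_t-u_t(b_t))-\theta f_t\big]\le\frac{47(h+1)D}{\theta}.
\]
\end{lemma}

\begin{proof}
\emph{One call.}
In a call to \Probe, let $X_j$ indicate that $\calB_j$ plays in $A$. Set $\tau_j=X_j=0$ for copies that are not reached. A copy observes a loss that depends on $g$ only after its last action of the call. Hence the joint law of the $\tau_j$, the $X_j$ and the output does not depend on $g$.

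The call returns at level $j$ with probability $2^{-j}\E\tau_j$. It returns the value one there with probability $2^{-j}\E X_j$. Level zero always returns if it is reached. Writing $p$ for the expected output, we get
\begin{equation}\label{eq:ident}
\sum_j2^{-j}\E\tau_j=1,\qquad\sum_j2^{-j}\E X_j=p .
\end{equation}
Level $j<h$ is reached only if $\tau_{j+1}<2^{j+1}$, which forces $X_{j+1}=1$. So $\tau_j\le2^jX_{j+1}$. Also $\tau_h\le2^h$, and therefore
\begin{equation}\label{eq:second}
\sum_j4^{-j}\E\tau_j\le2^{-h}+\sum_{j<h}2^{-j}\E X_{j+1}\le\frac1n+2p .
\end{equation}
Let $p_t$ be the value of $p$ for the actual call in round $t$, given everything before that call.

\emph{The regret of the copies.}
The simulated losses lie in $[0,1]$. Each simulated context and loss vector is determined before the copy flips its coins for that simulated round. Thus every run of $\calB_j$ faces an adaptive environment. If the simulation ends during a run, complete the run with zero losses. Given that a run starts, its expected regret is then at most $\sqrt{DH_j}$.

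Let $T_j$ be the total number of rounds of $\calB_j$ in actual calls, and let $R_j$ be its total regret to $\pi$ on them. At most $1+T_j/H_j$ runs start, and $1\le H_j/(D(2^{j+3}/\theta)^2)\le2$. Hence
\[
2^{-j}\E R_j\le2^{-j}\Big(\sqrt{DH_j}+\sqrt{D/H_j}\;\E T_j\Big)\le\frac{8\sqrt2D}{\theta}+\frac\theta8\,4^{-j}\E T_j .
\]
The call in round $t$ contributes $\frac14(g_t-\theta)(f_t\tau_j-X_j)$ to $R_j$. Sum over $j$, using \eqref{eq:ident} on the left and \eqref{eq:second} on the right:
\[
\frac14\,\E\sum_t(g_t-\theta)(f_t-p_t)\le\frac{8\sqrt2(h+1)D}{\theta}+\frac\theta8\Big(1+2\,\E\sum_tp_t\Big).
\]
The terms $\frac\theta4\E\sum_tp_t$ on the two sides cancel, leaving
\[
\E\sum_t\big[g_t(f_t-p_t)-\theta f_t\big]\le\frac{32\sqrt2(h+1)D}{\theta}+\frac\theta2 .
\]

\emph{Sampling error.}
Given the state and $x_t$, each $u_t(a)$ is an unbiased estimate of the expected output for $A_a$, with variance at most $1/(4Kn^2)$. So the largest of the $K$ errors has expectation at most $1/(2n)$. Replacing $p_t$ by $u_t(b_t)$ therefore costs at most $\frac12$ in total. Finally, $32\sqrt2+1\le47$.
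\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Run two independent cascades with $\theta=\epsilon/8$. The first uses $A_a=\{a\}$; call its prediction $u'(a)$. The second uses $A_a=[K]\setminus\{a\}$; call its prediction $1-u''(a)$.

For each action, choose $w\in[0,1]$ so that $u=wu'+(1-w)u''$ satisfies
\begin{equation}\label{eq:cross}
w>0\ \Rightarrow\ u\le\tfrac12,\qquad w<1\ \Rightarrow\ u\ge\tfrac12 .
\end{equation}
If $u'\le\frac12$, take $w=1$. Otherwise, if $u''\ge\frac12$, take $w=0$. In the remaining case $u''<\frac12<u'$, and we choose $w$ to make $u=\frac12$. Predict $\hy(a)=\frac12+\epsilon u(a)$.

On receiving $(b,y)$, set $g=y-\hy(b)\in[-1,1]$. With probability $w(b)$, give $(b,g)$ to the first cascade. Otherwise give $(b,-g)$ to the second. A cascade that is given nothing receives a pass.

Let $f=\one\{\pi(x)=b\}$, and drop $b$ from the notation. The summand in Lemma~\ref{lem:cascade} is $g(f-u')-\theta f$ for the first cascade and $g(f-u'')-\theta(1-f)$ for the second. Averaging over the choice of cascade gives
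\[
g(f-u)-\theta\big(wf+(1-w)(1-f)\big)\ge g(f-u)-4\theta(f-u)^2,
\]
by \eqref{eq:cross} and $f\in\{0,1\}$. The regression regret in this round is
\[
g^2-\big(g-\epsilon(f-u)\big)^2=2\epsilon\big[g(f-u)-4\theta(f-u)^2\big].
\]
By Lemma~\ref{lem:cascade} for both cascades, the expected total regret is at most
\[
2\epsilon\cdot\frac{94(h+1)D}{\theta}=1504(h+1)D .
\]
Each round makes $\order(K^2n^2)$ calls to \Probe, and each call simulates fewer than $2^{h+1}\le4n$ rounds.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:implications}}

\begin{proof}[Proof of Corollary~\ref{cor:switch}]
For switching regret take $L=\lceil T/S\rceil$. Split the comparator's segments into at most $2S$ intervals of length at most $L$, and sum \eqref{eq:tuned} over them.

For dynamic regret we use the partition argument in \citet{Luo18}. Split $[1,T]$ into $\lceil T/L\rceil$ intervals of length at most $L$. Let $\Delta_\calI$ be the variation within an interval $\calI$. Every policy's expected loss moves by at most $\Delta_\calI$ there. So the best policy for the first round of $\calI$ is within $2\Delta_\calI$ of optimal in every round of $\calI$. The regret is therefore $\order(T\sqrt{K\bar D/L}+L\Delta)$. Take $L=\min\{T,\lceil(K\bar D)^{1/3}(T/\Delta)^{2/3}\rceil\}$.
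\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corral}]
Apply Theorem~\ref{thm:converse} with $n=T$ to each bandit algorithm, and give the resulting oracles to \ScaleCB. Every gap it uses is at least $\gamma/8\ge1/\mathrm{poly}(K,T)$. Hence all simulated horizons are at most $D\cdot\mathrm{poly}(K,T)$.
\end{proof}

\section{Omitted Details for the Lower Bound}\label{app:lower}

We construct a random instance whose oracles are valid for every realization, and bound the regret on average over it.

\subsection{The Instance}

Let $d=\lfloor(\ln N)/6\rfloor$ and $\Lambda=QT^4$. Let $m=2^k$ be the smallest power of two that is at least $(2T/d)^{2/5}$ for part (a), or at least $(T/d)^{1/3}$ for part (b). For large enough $C$,
\begin{equation}\label{eq:params}
16\le m\le T,\qquad(k+2)^2\ln\Lambda\le d\le T/4096 .
\end{equation}
Set $\beta=m^{-1/2}$ and $\alpha=\beta^2=1/m$. The context in round $t$ is $t$. Divide the contexts into $m$ consecutive \emph{blocks} of length $B=\lfloor T/m\rfloor$. Call the two actions \emph{safe} and \emph{risky}, and identify a policy with the indicator vector of the contexts on which it is risky. On leftover rounds, all policies are safe and both losses are $\frac14$.

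\paragraph{Losses.}
Each context in a block belongs to a set $G$ independently with probability $\beta$. The safe action has loss $\frac14$. The risky action has loss zero on $G$, and elsewhere its loss is an independent fair coin in $\{0,1\}$. In part (b) only, once the algorithm has played risky $dm$ times in a block, both losses are $\frac14$ for the rest of that block.

\paragraph{Policies.}
A dyadic interval of level $h\in\{0,\dots,k\}$ is an aligned run of $2^h$ blocks. We draw two kinds of families, all independent given $G$.
\begin{itemize}
\item For each dyadic interval $I$ of level $h$, the family $\calP_I$ has $n_h=\Lambda^{2(k-h+1)}$ i.i.d.\ members. Each member contains each element of $G\cap I$ independently with probability $\beta$.
\item For each block $b$, the family $\calN_b$ has $\lceil e^{5d}\rceil$ i.i.d.\ members. Each member contains each context of the block independently with probability $\alpha$.
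\end{itemize}
For $b\in[m+1]$, the binary expansion of $b-1$ partitions the first $b-1$ blocks into dyadic intervals of decreasing levels. Call them the \emph{pieces} of $b$. A policy in $\Pi_b$ follows a member of $\calP_I$ on each piece $I$ of $b$, follows a member of $\calN_b$ on block $b$ if $b\le m$, and is safe afterwards. Let $\Pi=\bigcup_b\Pi_b$. We index policies by $b$ and the indices of their members. By \eqref{eq:params}, the number of indices is at most
\[
(m+1)\lceil e^{5d}\rceil\Lambda^{(k+1)(k+2)}\le e^{6d}\le N .
\]
The comparator $\pi^\star$ is the first member of the level-$k$ family. The argmax oracle breaks ties by smallest $b$, and then lexicographically by index.

\subsection{The Online Classifier}

Given the horizon $n$, let $\eta=\sqrt{d/n}$. For each dyadic interval $I$ of level $h$ and each member $\pi$ of $\calP_I$, we define a \emph{lazy learner} that sees only examples with contexts in $I$. It keeps a vector $W\in\mathbb{R}^I$, initially zero. Write $W_b$ for its restriction to block $b$. The learner keeps one lock for $\pi$ and one for each block of $I$, all initially closed.

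Once $\pi$ is unlocked, the learner follows $\pi$. Until then, on a context $x$ in block $b$, it plays risky with probability $u=\clip(z)$, where
\[
z=\eta W(x)+\begin{cases}\alpha+\eta W(x)&\text{if $b$ is locked},\\ \beta\one_G(x)&\text{otherwise}.\end{cases}
\]
Let $g$ be the safe loss minus the risky loss. If $g(z-u)>0$, the learner ignores the example. Otherwise it adds $g$ to $W(x)$, and then permanently unlocks
\begin{align}
&\text{block $b$, if }\ \ip{W_b}{\beta\one_G-\alpha\one}>r\|W_b\|_2,&&r=2\beta\sqrt d;\label{eq:testb}\\
&\text{the member $\pi$, if }\ \ip{W}{\pi-\beta\one_G}>r_h\|W\|_2,&&r_h=\sqrt{\ln(\Lambda n_h)}.\label{eq:testp}
\end{align}
The \emph{lazy expert} of a policy uses these learners on its pieces and follows the policy elsewhere. The online classifier runs exponential weights over all lazy experts.

\begin{lemma}\label{lem:valid}
For every realization of the instance, this online classifier is optimal.
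\end{lemma}

\begin{proof}
Consider one lazy learner. Its regret to $\pi$ on an example is $g(\pi(x)-u)$. This is zero once $\pi$ is unlocked, and at most zero on ignored examples by \eqref{eq:clip}. On the other examples it is at most
\[
g(\pi(x)-z)=g\big[\pi(x)-\beta\one_G(x)-\eta W(x)\big]+\one\{b\text{ locked}\}\;g\big[\beta\one_G(x)-\alpha-\eta W(x)\big].
\]
Group these terms by lock. Fix a lock whose group has $s\ge1$ terms. Let $\phi$ and $\rho$ be the vector and the threshold in its test; note that $\|\phi\|_\infty\le\rho$. Let $V$ be the relevant restriction of $W$ just after the last of these terms.

The test had not fired before that last update, so $\ip V\phi\le\rho(\|V\|_2+1)+\rho$. Also, summing over the group, $\sum gW(x)=\frac12(\|V\|_2^2-\sum g^2)$. The group therefore sums to at most
\[
\rho\|V\|_2+2\rho-\frac\eta2\|V\|_2^2+\frac{\eta s}2\le\frac{\rho^2}{2\eta}+2\rho+\frac{\eta s}2\le\frac32\Big(\frac{\rho^2}\eta+\eta s\Big).
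\]
The pieces of a policy have distinct levels. Moreover, $\sum_hr_h^2=(k+1)(k+3)\ln\Lambda\le d$ and $mr^2=4d$. Each example belongs to at most two groups. So each lazy expert has regret at most $\frac32(5d/\eta+2\eta n)=10.5\sqrt{dn}$ to its own policy. Lemma~\ref{lem:hedge} adds $\sqrt{3dn}$, and the total is at most $6\sqrt{n\ln N}$.
\end{proof}

\subsection{What the Oracles Reveal}

Call a block \emph{released} once it has ended or the algorithm has played risky $dm$ times in it. Let $f$ be the first unreleased block, or $m+1$ if there is none. Queries contain no contexts from blocks after $f$. The \emph{released data} consist of all families $\calN_b$, the set $G$ on released blocks, and the families $\calP_I$ whose blocks are all released.

We compare the real game with a \emph{censored game}, in which each query is answered as follows. The argmax oracle optimizes only over $\bigcup_{b\le f}\Pi_b$. The online classifier never unlocks an unreleased block or a member of an unreleased family. These answers are functions of the query and the released data.

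In the censored game, the \emph{view} consists of the algorithm's coins so far, its observed losses and the released data. Contexts are independent, and the algorithm decides whether to observe a risky loss using only its current view. So the following hold conditionally on the view.
\begin{enumerate}
\item[(V1)] Contexts in unreleased blocks belong to $G$ independently. Each does so with probability $\beta$, except for the fewer than $dm$ contexts of block $f$ on which risky was played. For those, the probability is $0$ or $2\beta/(1+\beta)$.
\item[(V2)] Given $G$ as well, the unreleased families and the coins of future losses have their original laws.
\end{enumerate}
For $x$ in block $f$, let $p_x=\beta\Pr(x\in G\mid\text{view})$. By (V1),
\begin{equation}\label{eq:bias}
\|p-\alpha\one\|_2^2\le dm\,\alpha^2=\alpha d=\beta^2d .
\end{equation}

\begin{lemma}\label{lem:couple}
With the same instance and coins, the real and censored games coincide with probability at least $1-1/T$.
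\end{lemma}

\begin{proof}
It suffices to bound the probability that some query in the censored game would be answered differently by the real oracles. This cannot happen when $f=m+1$, so assume $f\le m$.

There are at most $3m$ families, each of size between $\Lambda$ and $e^{6d}$. Apply Lemma~\ref{lem:net} to each, given $G$. By \eqref{eq:params} and $\Lambda\ge T^4$, all of them satisfy its conclusion except with probability $1/(2T)$. Condition on a view in which the released families do so, and on the next query.

\emph{Argmax queries.}
Up to a constant, the objective is $\ip w\pi$ for a fixed vector $w$ supported on blocks $1,\dots,f$. Consider a policy in $\Pi_b$ with $b>f$. One of its pieces, say $I$ of level $h$, contains block $f$. Its earlier pieces are also pieces of $f$. The other pieces of $f$ have levels below $h$, and they partition the part of $I$ before block $f$. Let $\pi$ be the policy's member of $\calP_I$.

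On each such piece $I'\subset I$, (V2) says that $\pi$ has the law from which $\calP_{I'}$ was drawn. The vectors that strictly beat all of $\calP_{I'}$ form an open halfspace containing no member. So $\pi$ does this with probability at most $\Lambda/n_{h-1}=1/(\Lambda n_h)$.

On block $f$, the coordinates of $\pi$ are independent with means $p_x$. By \eqref{eq:bias}, the likelihood ratio with respect to the law of a member of $\calN_f$ has second moment
\[
\prod_x\Big(1+\frac{(p_x-\alpha)^2}{\alpha(1-\alpha)}\Big)\le e^{2d}.
\]
By Cauchy--Schwarz, $\pi$ strictly beats all of $\calN_f$ on this block with probability at most
\[
e^d\sqrt{\Lambda e^{-5d}}\le e^{-d}\le\frac1{\Lambda n_h}.
\]

Take a union bound over the $k+1$ intervals containing block $f$, their members, and at most $k+1$ comparisons per member. Except with probability $(k+1)^2/\Lambda$, every policy in $\bigcup_{b>f}\Pi_b$ is matched or beaten by one in $\Pi_f$. The tie-breaking rule then makes the two answers equal.

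\emph{Classifier queries.}
The answers can differ only if, at some step of the censored computation, a test fires for an unreleased block or member. Lazy learners whose intervals lie after block $f$ see no examples. So we need only consider intervals $I$ that contain block $f$. At each step, the vector $W$ of each of their learners is determined by the view and the query.

By (V2) and Hoeffding's inequality, test \eqref{eq:testp} fires with probability at most $e^{-2r_h^2}\le1/(\Lambda n_h)$. By \eqref{eq:bias}, test \eqref{eq:testb} for block $f$ can fire only if
\[
\ip{W_f}{\beta\one_G-p}>\beta\sqrt d\,\|W_f\|_2 .
\]
By (V1) and Hoeffding's inequality, this has probability at most $e^{-2d}\le1/(\Lambda n_h)$. A union bound over intervals and members gives probability at most $2(k+1)/\Lambda$ per step.

The queries have total length at most $Q$. The overall probability is therefore at most $1/(2T)+Q(k+1)^2/\Lambda\le1/T$.
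\end{proof}

\subsection{The Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:couple}, the expected regrets to $\pi^\star$ in the two games differ by at most $2$. We work in the censored game. Call $\frac14$ minus the loss the \emph{gain}. Fix a block, and let $\sigma$ be the probability that the algorithm plays risky at least $dm$ times in it.

Before the block is released, each risky play has conditional expected gain $\frac14-\frac{1-\beta}2\le-\frac18$. These plays contribute at most $-\sigma dm/8$ to the algorithm's expected gain.

\emph{Part (a).}
After the release, the conditional expected gain in round $t$ is at most $\frac14\one_G(t)$. Given the view just before the release, each remaining context lies in $G$ with probability $\beta$. So the algorithm's expected gain in the block is at most
\[
\sigma\Big(\frac{\beta B}4-\frac{dm}8\Big)\le0,
\]
because $m^{5/2}\ge2T/d$. The expected total gain of $\pi^\star$ is $\alpha mB/4=B/4$. The expected regret is thus at least $B/4\ge T/(8m)=\Omega(T^{3/5}d^{2/5})$.

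\emph{Part (b).}
Now all gains are zero after the release. In each round before it, $\pi^\star$ has conditional expected gain $\alpha/4$. The expected regret in the block is therefore at least
\[
\sigma\,\frac{dm}8+(1-\sigma)\,\frac{\alpha B}4 .
\]
Summing over blocks gives at least $\min\{dm^2/8,\,B/4\}=\Omega(T^{2/3}d^{1/3})$.

In both parts, some realization of $G$, the loss coins and the families attains at least the average regret in the real game. Its oracles are valid by Lemma~\ref{lem:valid}. In part (a), its losses form a fixed sequence.
\end{proof}

\end{document}
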